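# Recall of dynamic situations from a few units: critical load and minimal cue of linear recurrent networks storing Gaussian sequences

Claude

*Autonomous unpublished manuscript*

**Abstract** A recurrent network of $n$ linearly coupled suppression units can learn a cyclic sequence of up to $n$ frames by the delta rule. We ask how many units must later be shown the sequence for the others to fill in the rest. We answer this for large networks that have learnt $p\sim\alpha n$ independent standard Gaussian frames, with $0<\alpha<1$ and the cued units chosen independently of the frames. There is a critical load $\alpha=2/3$. Below it, the threshold between divergence and exact recall lies at $(\ln n)/J$ cued units, where $J=\ln[1+(2-3\alpha)^2/(4\alpha(1-\alpha))]$. Above it, the threshold lies at the fraction $(3\alpha-2)/(2\alpha-1)$ of all units. We also obtain the relaxation rate for cues much larger than $\ln n$. If the cued units replace only a fraction $\theta$ of their recurrent input, the critical load rises to $2/(2+\theta)$. With such units, a logarithmic cue can be made sufficient at every load below one.

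**Keywords** Recurrent neural network · Situation model · Sequence memory · Pattern completion · Random matrix

## 1 Introduction

A memory is useful only if a part of its content can bring back the whole. For static patterns this requirement has guided the theory of recurrent neural networks (RNNs) since Hopfield (1982). Kühn et al. (2007) and Kühn and Cruse (2007) proposed a simple architecture that treats static and dynamic situations alike. Each unit passes on its external input when there is one, and its recurrent input otherwise.

Makarov et al. (2008) identified the couplings that such a network learns. They showed that $n$ units can store a movie of up to $n$ frames, and they also found an obstacle. In a network of three units storing two frames, an incomplete stimulus can make the activity diverge (their Theorem 8). This raises the question of which stored movies a large network can actually complete, and from how small a cue.

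The learnt matrix is the pseudoinverse rule for sequences (Personnaz et al. 1986; Guyon et al. 1988), whose admissible cycles were studied by Zhang et al. (2013). It also arises in linear temporal predictive coding (Tang et al. 2023), where recall is driven by complete frames. Capacities have been calculated for nonlinear Hebbian and dense sequence memories (Düring et al. 1998; Mishima et al. 2026) and for one-step retrieval in linear associative memories (Barnfield et al. 2026). Recall from a few driven units is a different problem, a form of synchronization by replacement (Pecora and Carroll 1990). To our knowledge its capacity has not been determined for this rule.

Here we determine it for Gaussian movies whose length is proportional to $n$. The number of units that must be cued jumps from order $\ln n$ to order $n$ at a critical load, and we find the exact leading constant on both sides (Theorem 4).

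Mathematically, we have to locate the spectrum of a cyclic shift multiplied by a random non-normal matrix. With a Haar unitary matrix in place of the shift, the limiting radius is given by the formula of Haagerup and Larsen (2000), and convergence was proved by Guionnet and Zeitouni (2012) and Benaych-Georges (2015). For cues of order $n$, that formula and strong asymptotic freeness (Collins and Male 2014) suggest the radius found below. They do not decide stability for small cues, where the limiting radius is one and the relevant scale is $(\ln n)/n$. Truncations and rank-one contractions of unitary matrices have also been analysed in detail (Życzkowski and Sommers 2000; Dubach and Reker 2022), but a contraction cannot become unstable. Our matrices can.

## 2 Units, network, learning rule, and recall task

Unit $i$ receives the recurrent input $s_i(t)=\sum_j w_{ij}x_j(t)$. A set of $k$ units, called the *cue*, also receives an external input $\xi_i(t)$. The output is

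$$x_i(t+1)=\begin{cases}\theta\xi_i(t)+(1-\theta)s_i(t),& \text{if } i \text{ is cued},\\ s_i(t),&\text{otherwise}.\end{cases}\tag{1}$$

We call $\theta\in(0,1]$ the suppression strength. The suppression unit of Makarov et al. (2008) has $\theta=1$.

During training the network is shown the complete periodic stimulus $\xi(t)=a_1,\dots,a_p,a_1,\dots$, whose frames are linearly independent. Starting from zero, the couplings follow the teacher-forced delta rule

$$W(t+1)=W(t)+\varepsilon\,[\xi(t)-W(t)\xi(t-1)]\,\xi^{\mathrm T}(t-1).\tag{2}$$

Let $A=(a_1,\dots,a_p)$ and $A^+=(A^{\mathrm T}A)^{-1}A^{\mathrm T}$, and let $S$ be the cyclic shift, $Se_j=e_{j+1}$. For $0<\varepsilon<2/\max\|a_j\|^2$ the rule converges to

$$W=ASA^+.\tag{3}$$

This is the classical convergence of the Kaczmarz iteration. Each step multiplies $W(t)-W$ on the right by a matrix $I-\varepsilon a_ja_j^{\mathrm T}$, and the product over one period is a strict contraction on the span of the frames.

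In the operational phase $W$ is fixed. Let $\Pi$ be the coordinate projector onto the cue and put $D=I-\theta\Pi$. Then (1) reads $x(t+1)=DWx(t)+\theta\Pi\xi(t)$. If the cued units are shown the stored movie, the error $y(t)=x(t)-\xi(t-1)$ obeys

$$y(t+1)=DWy(t).\tag{4}$$

Let $r$ be the spectral radius of $DW$.

* If $r<1$, we say that the network *recalls*. From every initial state, all units converge exponentially to the movie.
* If $r>1$, we say that the network *diverges*. The activity is unbounded for all initial states outside a proper affine subspace.

The same dichotomy decides whether a constant incomplete stimulus leads to a fixed point. Our results therefore also apply to the setting of Theorem 8 in Makarov et al. (2008).

**Standing assumptions.** The entries of $A$ are independent real standard Gaussian variables. The strength $\theta$ is fixed, $n\to\infty$, and $p/n\to\alpha\in(0,1)$. The cue is independent of $A$ and has size $k=k(n)$, with $1\le k<n$. We write $\kappa=k/n$. "With high probability" (w.h.p.) means with probability tending to one.

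**Remark 1** Replacing $A$ by $A\Phi$, with $\Phi$ an invertible circulant matrix, leaves (3) unchanged. Hence all results also hold for temporally correlated movies in which the units see independent copies of any centred, nondegenerate, cyclically stationary Gaussian process.

## 3 Stability of a perturbed cycle

The nonzero eigenvalues of $DW$ are those of $ST$, where $T=A^+DA$. They are the reciprocals of the zeros of

$$\chi(z)=\det(I-zST).\tag{5}$$

The shift $S$ advances the movie, and $T$ describes the action of the cue on the stored frames. The matrix $T-I$ has rank at most $k$. Since the frames are not orthogonal, $T$ can stretch vectors although $D$ cannot.

The law of $T$ is invariant under orthogonal conjugation. We may therefore fix $T$ and rotate $S$ at random. Our first theorem treats this situation for an arbitrary matrix $T$.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $O$ be Haar distributed on the corresponding group $\mathbb G=\mathrm O(p)$ or $\mathrm U(p)$. Put $\tilde S=OSO^*$. We write $s(M)$ for the smallest singular value of $M$ and $\|M\|_F$ for its Frobenius norm.

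**Theorem 1** *There are absolute constants $C,c>0$ such that the following holds for all large $p$. Let $T\in\mathbb F^{p\times p}$ and $z\in\mathbb C$ satisfy $|z|\,\|T\|_F\le\sqrt p$, and let $q$ be uniform on the unit sphere of $\mathbb F^p$. Then*

$$\mathbb P\big(s(I-z\tilde ST)\le p^{-5/4}\big)\le p^C\Big[\mathbb P\big(|z|\,\|Tq\|\ge1-2/p\big)+e^{-c\sqrt p}\Big].\tag{6}$$

The proof is given in Appendix A.

Up to a polynomial factor, the long-time stability of the cycle is thus controlled by the effect of one step on one random direction.

## 4 Response of the trained network to a cue

### 4.1 Cues of more than logarithmic size

**Theorem 2** *Under the standing assumptions, let $k/\ln n\to\infty$ and define $\rho\ge0$ by*

$$\rho^2=(1-\theta\kappa)^2+\frac{\theta^2\alpha\,\kappa(1-\kappa)}{1-\alpha}.\tag{7}$$

*Then $(r-\rho)/\kappa\to0$ in probability.*

The proof is given in Appendix B.

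The first term of (7) describes the removal of error by the cue. The second describes the error that the cue scatters into the other frames. The two are compared by the identity

$$\rho^2-1=\frac{\theta\kappa}{1-\alpha}\big[(2+\theta)\alpha-2-\theta(2\alpha-1)\kappa\big].\tag{8}$$

The error term in Theorem 2 is small enough to decide stability even when $\kappa\to0$.

### 4.2 Cues of at most logarithmic size

Put

$$\alpha_*=\frac2{2+\theta},\qquad J=\ln\left(1+\frac{(2-(2+\theta)\alpha)^2}{4\alpha(1-\alpha)}\right).\tag{9}$$

**Theorem 3** *Under the standing assumptions, let $k=O(\ln n)$.*

*(i) If $\alpha<\alpha_*$ and $\liminf k/\ln n>1/J$, the network recalls w.h.p.*

*(ii) If $\alpha<\alpha_*$ and $\limsup k/\ln n<1/J$, or if $\alpha\ge\alpha_*$, the network diverges w.h.p.*

The proof is given in Appendix C.

Informally, below the critical load each of the $p$ harmonics of the movie is destabilized with probability about $e^{-kJ}$. Recall requires that this happen to none of them.

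### 4.3 The minimal cue

We can now state the main result.

**Theorem 4** *Under the standing assumptions the following holds.*

*(i) Let $\alpha<\alpha_*$. The network recalls w.h.p. if $\liminf k/\ln n>1/J$, and diverges w.h.p. if $\limsup k/\ln n<1/J$.*

*(ii) Let $\alpha>\alpha_*$ and put*

$$\kappa_*=\frac{(2+\theta)\alpha-2}{\theta(2\alpha-1)}\in(0,1).$$

*The network recalls w.h.p. if $\liminf k/n>\kappa_*$, and diverges w.h.p. if $\limsup k/n<\kappa_*$.*

The proof is given in Appendix D.

## 5 Examples

The numbers in this section are values of the limit formulas.

### 5.1 Complete suppression

For $\theta=1$ the critical load is $2/3$, and Theorem 4 gives the following thresholds.

| Load $\alpha$ | 0.25 | 0.5 | 0.6 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| Minimal cue | $0.89\ln n$ | $4.48\ln n$ | $24.5\ln n$ | $n/2$ | $7n/8$ |

At $\alpha=3/4$ we have $\rho^2=(1-\kappa)(1+2\kappa)$. Showing more of the correct movie therefore first accelerates the divergence, which is fastest when a quarter of the units are cued.

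### 5.2 Partial suppression

For any $\alpha<1$, a logarithmic cue suffices as soon as $\theta<2(1-\alpha)/\alpha$. At $\alpha=3/4$ the choice $\theta=1/3$ gives $J=\ln(13/12)$. The minimal cue then falls from $n/2$ to about $12.5\ln n$ units, with the same learnt couplings.

## 6 Discussion

For the dynamic situations considered here, storage and completion have different capacities. The network can store $n$ frames. With complete suppression, completion from a vanishing fraction of the units is possible only up to load $2/3$.

This limit comes from the dynamics. One unit observed for a whole period almost surely determines any freely running state in the span of the frames, because none of its harmonics vanishes. The information is therefore present in the smallest cue, but imposing it on the network can create more error than it removes.

Makarov et al. (2008) concluded from their example that the training has to be chosen safely. Theorem 4 shows that, below the critical load, a typical training sequence is already safe for any given cue above the logarithmic threshold. At higher loads, safety can be restored locally by weakening the suppression.

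The proofs use Gaussian frames, a single stored cycle, and a cue that is fixed in time and independent of the frames. They do not cover binary frames or adversarial cues. We have not described the transition windows, nor cues with $\ln n\ll k\ll n$ at exactly the critical load.

## Appendix A: Proof of Theorem 1

Auxiliary letters are local to each appendix, and $C,c$ denote positive constants. For an $m\times m$ matrix put $\Delta_\sigma(M)=\det(M^*M+\sigma^2I)$. Interlacing and perturbation of singular values give

$$\Delta_\sigma(M_1)\le(1+\|M_1\|^2/\sigma^2)^{\operatorname{rank}(M_1-M_2)}\,\Delta_\sigma(M_2),\tag{10}$$

$$|\det M_1|^2\le(1+\|M_1-M_2\|^2/\sigma^2)^m\,\Delta_\sigma(M_2).\tag{11}$$

We use two standard Gaussian estimates (Vershynin 2018). Except with probability $Ce^{-t}$, the singular values of an $m\times k$ standard Gaussian matrix with $k\le m$ lie within $\sqrt k+\sqrt{2t}$ of $\sqrt m$, up to a constant factor in this deviation in the complex case. With the same exceptional probability, a standard Gaussian vector $g$ satisfies the Hanson–Wright inequality

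$$|g^*Bg-\operatorname{tr}B|\le C(\sqrt t\,\|B\|_F+t\|B\|).\tag{12}$$

In this appendix $M=I-\tilde SN$, where $N$ is deterministic, and $\nu=\dim_{\mathbb R}\mathbb F$.

### A.1 Upper bound for the determinant

Second moments of characteristic polynomials were used to bound spectral radii by Bordenave et al. (2022) and Mohanty and Rajaraman (2025). For Haar unitary matrices they were computed by Fyodorov and Khoruzhenko (2007). We show that the cyclic shift costs at most a factor of four relative to the Haar case.

**Lemma 1** *For $N\in\mathbb C^{p\times p}$ and $\sigma\ge0$,*

$$\mathbb E\Delta_\sigma(M)\le4(p+1)\max\big(1,\ \|N\|_F/\sqrt p+\sigma\sqrt p\big)^{2p}.$$

*Proof* For $g\in\mathbb G$ put $\varphi(g)=\mathbb E|\det(I-OgO^*N)|^2$ and $e_a(g)=\operatorname{tr}\wedge^ag$. We claim that

$$\varphi=\sum_{a,b=0}^pc_{ab}\,e_a\bar e_b\tag{13}$$

for some constants $c_{ab}$. Recall that a symmetric polynomial of degree at most two in each variable is a linear combination of products of two elementary symmetric polynomials.

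In the complex case the determinant is affine in each eigenvalue of $g$. Hence $e_p\varphi$ is such a polynomial in the eigenvalues, and (13) follows from $e_b/e_p=\bar e_{p-b}$.

In the real case fix $\det g$. The spectrum consists of pairs $e^{\pm i\vartheta_j}$ and at most two fixed eigenvalues. In each $\vartheta_j$, the function $\varphi$ is an even trigonometric polynomial of degree at most two. It is thus a symmetric polynomial of degree at most two in each $\cos\vartheta_j$. The elementary symmetric polynomials of these cosines are linear combinations of the $e_a(g)$, since $\det(I+tg)$ is a fixed factor times $\prod_j(1+t^2+2t\cos\vartheta_j)$. This proves (13) on each component of $\mathrm O(p)$. The two components are joined by using $(\det g)e_a=e_{p-a}$.

The representations $\wedge^a$ of $\mathbb G$ are irreducible and inequivalent. So the $e_a$ are orthonormal, and the Haar mean of $\varphi$ is $\bar\varphi=\sum_ac_{aa}$.

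Now average $\varphi$ over block matrices $g'\oplus\zeta$, with $g'$ and $\zeta$ independent and Haar distributed in dimensions $p-1$ and $1$. Since $e_a=e_a(g')+\zeta e_{a-1}(g')$, the result is $2\bar\varphi-c_{00}-c_{pp}$. This number is nonnegative because $\varphi\ge0$.

Let $S^-$ be $S$ with the sign of one nonzero entry reversed. Both matrices have $e_a=0$ for $0<a<p$, and their values of $e_p$ are opposite. Therefore

$$\varphi(S)\le\varphi(S)+\varphi(S^-)=2(c_{00}+c_{pp})\le4\bar\varphi .$$

By Schur orthogonality and Maclaurin's inequality,

$$\bar\varphi=\sum_{a=0}^p\binom pa^{-1}e_a(N^*N)\le\sum_{a=0}^p(\|N\|_F^2/p)^a .$$

This proves the lemma for $\sigma=0$.

For $\sigma>0$ let $\Xi$ have independent random signs as entries. Expansion in minors gives, for any matrix $B$,

$$\mathbb E|\det(B+\sigma\Xi)|^2=\sum_jj!\,\sigma^{2j}e_{p-j}(B^*B)\ge\Delta_\sigma(B).$$

Take $B=\tilde S^{-1}-N$ and apply the case $\sigma=0$ to $N-\sigma\Xi$. ∎

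### A.2 A single test vector

Put $\psi(\gamma)=\min\{1,(\nu p/(2e\gamma))^{\nu p/2}\}$.

**Lemma 2** *Let $d\le2$ and $K\ge p$. Let $U,Y\in\mathbb F^{p\times d}$ have Frobenius norms at most $K$, and let $\gamma_i$ be the eigenvalues of $U^*U$. Then*

$$\mathbb E\exp(-\|\tilde SU-Y\|_F^2)\le K^C\prod_i\psi(\gamma_i).$$

*The same holds for $\tilde S^{-1}$, which has the same law as $\tilde S$.*

*Proof* Rotate the columns so that $\Gamma=U^*U$ is diagonal, and discard those with $\psi(\gamma_i)=1$. Then $\Gamma\ge I$. Write $Y=UR+E$, where $U^*E=0$ and $\|R\|\le K$. Define the linear map $\mathcal LU'=SU'-U'R$. The norm in the exponent equals

$$\big\|\mathcal L(Q_1\Gamma^{1/2})-Q_2(E^*E)^{1/2}\big\|_F,$$

where $Q=(Q_1,Q_2)$ is a uniform orthonormal $2d$-frame.

Realize $Q$ through the QR decomposition $(G_1,G_2)=Q\Theta$ of a Gaussian matrix whose entries have variance $1/p$. The factor $\Theta$ is independent of $Q$, and its nonzero entries are independent scaled chi and normal variables. Hence the event $\|\Theta-I\|\le K^{-5}$ has probability at least $K^{-C}$.

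On this event, replacing $Q$ by $(G_1,G_2)$ changes the exponent by $O(1)$. Moreover, $U'=G_1\Gamma^{1/2}$ then has norm at most $2K$ and lies where its density is at most $C\pi^{-\nu pd/2}\prod_i\psi(\gamma_i)$. Fix $G_2$ and put $\sigma=1/(2K)$. For every $B$,

$$\int_{\|U'\|_F\le2K}e^{-\|\mathcal LU'-B\|_F^2}\,dU'\le e\,\pi^{\nu pd/2}\Delta_\sigma(\mathcal L)^{-\nu/2}.$$

It remains to show that $\Delta_\sigma(\mathcal L)\ge K^{-C}$. By comparing areas, choose $\zeta\in\mathbb C$ with $|\zeta|\le\sigma/p$ such that $\big||\lambda-\zeta|-1\big|\ge\sigma/(10p)$ for each of the $d$ eigenvalues $\lambda$ of $R$. Then

$$|\det(\mathcal L+\zeta)|=\prod_\lambda|(\lambda-\zeta)^p-1|\ge\big(\sigma/(10p)\big)^d,$$

and (11) completes the proof. ∎

Polar coordinates and the inequality $\Gamma(x+1)\ge(x/e)^x$ give

$$\pi^{-\nu p/2}\int_{u\in\mathbb F^p,\ \|u\|\le K}\psi(\|u\|^2)\,du\le1+\nu p\ln K.\tag{14}$$

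The next lemma will be used to prove divergence.

**Lemma 3** *Let $N\in\mathbb F^{p\times p}$ with $\|N\|\le p$, and let $0<\epsilon\le1/p$ and $0\le t\le1$. Put $B_t=(1-t)I+tN^*N$. Then*

$$\mathbb E\,\Delta_\epsilon(M)^{-\nu/2}\le\epsilon^{-C}(\det B_t)^{-\nu/2}.$$

*Proof* We have

$$\Delta_\epsilon(M)^{-\nu/2}=\pi^{-\nu p/2}\int_{\mathbb F^p}e^{-\|Mu\|^2-\epsilon^2\|u\|^2}\,du.$$

By Markov's inequality, the ball $\|u\|\le2\sqrt p/\epsilon$ carries at least three quarters of this integral. Note that $\|Mu\|=\|\tilde SNu-u\|=\|\tilde S^{-1}u-Nu\|$. Applying Lemma 2 to both expressions, we obtain on this ball

$$\mathbb Ee^{-\|Mu\|^2}\le\epsilon^{-C}\psi\big(\max(\|u\|^2,\|Nu\|^2)\big)\le\epsilon^{-C}\psi(u^*B_tu).$$

Substitute $u'=B_t^{1/2}u$ and use (14). ∎

### A.3 Small singular values

We integrate over approximate null vectors, in the spirit of Edelman et al. (1994). Let $N$ be complex with $\|N\|_F^2\le p+1$, and put $\epsilon=p^{-4}$. We first prove

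$$\mathbb P(s(M)\le\epsilon)\le p^C\sup_{u\in\mathbb C^p,\ \|u\|=1}\mathbb P(\|NOu\|\ge1-1/p).\tag{15}$$

Suppose that $s(M)\le\epsilon$. Consider the Gaussian probability density $\pi^{-p}\Delta_\epsilon(M)\exp(-\|Mu\|^2-\epsilon^2\|u\|^2)$ on $\mathbb C^p$. One component of $u$ has variance at least $1/(2\epsilon^2)$, so $\|u\|\ge1/(2\epsilon)$ with probability at least $e^{-1/2}$. Also $\|Mu\|^2+\epsilon^2\|u\|^2\le4p$ with probability at least $3/4$. When both hold, $u$ belongs to the deterministic set

$$\mathcal U=\{u:\ \|u\|\le2\sqrt p/\epsilon,\ \ \|Nu\|\ge(1-1/p)\|u\|\}.$$

Consequently

$$\mathbb P(s(M)\le\epsilon)\le3\pi^{-p}\int_{\mathcal U}\mathbb E\big[\Delta_\epsilon(M)\,e^{-\|Mu\|^2}\big]\,du.\tag{16}$$

The number $\|Mu\|$ depends only on the restriction of $O^*$ to a fixed $\mathbb F$-subspace of dimension at most four. Condition on that restriction. The conditioned matrix $O^*$ can be obtained from an unconditioned Haar matrix by an isometry that carries one four-frame to another and differs from $I$ by rank at most eight. By (10) and Lemma 1, the conditional mean of $\Delta_\epsilon(M)$ is therefore at most $p^C$.

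Lemma 2 now bounds the integrand in (16) by $p^C\Psi(u)$. In the complex case $\Psi(u)=\psi(\|u\|^2)$. In the real case $\Psi(u)=\psi(\gamma_1)\psi(\gamma_2)$, where $\gamma_1,\gamma_2$ are the eigenvalues of the Gram matrix $\Sigma$ of $(\operatorname{Re}u,\operatorname{Im}u)$.

The integral of $\pi^{-p}\Psi$ over the ball $\|u\|\le2\sqrt p/\epsilon$ is at most $p^C$. In the complex case this is (14). In the real case it follows from the Wishart volume element

$$\pi^{-p}du\ \longmapsto\ \frac{(\det\Sigma)^{(p-3)/2}\,d\Sigma}{\sqrt\pi\,\Gamma(p/2)\,\Gamma((p-1)/2)},$$

the bound $\gamma^{(p-3)/2}\psi(\gamma)\le(p/(2e))^{(p-3)/2}$, and Stirling's formula. Since $\Psi$ is $\mathbb G$-invariant, averaging the indicator of $\mathcal U$ over $\mathbb G$ gives (15).

Finally we pass from $p^{-4}$ to $\sigma=p^{-5/4}$. Let $N=zT$, let $\Xi$ be an independent standard complex Gaussian matrix, and put $M'=I-\tilde S(N+\sigma\Xi)$.

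Fix $O$ with $s(M)\le\sigma$, and take a unit vector $y$ with $\|y^*M\|\le\sigma$. Choose a unit null vector $u$ of $(I-yy^*)M'$. Given this matrix, $y^*M'u$ is complex Gaussian with variance $\sigma^2$ and mean of modulus at most $\sigma$. Thus $s(M')\le\epsilon$ with probability at least $c\epsilon^2/\sigma^2$, and

$$\mathbb P(s(M)\le\sigma)\le p^C\,\mathbb P(s(M')\le\epsilon).$$

Except with probability $e^{-c\sqrt p}$ we have $\|N+\sigma\Xi\|_F^2\le p+1$, so (15) applies conditionally on $\Xi$.

Let $q_1,q_2$ be the first two columns of $O$. Up to a phase, $Ou$ has the law of $u_\phi=q_1\cos\phi+iq_2\sin\phi$ for some $\phi$, and only $\phi=0$ is needed in the complex case. Suppose that $\|Nq_1\|$ and $\|Nq_2\|$ are below $1-2/p$. Then so is $\|Nu_\phi\|$, because $T$ is real in the real case. For all these $\phi$ at once,

$$\|(N+\sigma\Xi)u_\phi\|^2-\|Nu_\phi\|^2\le2\sigma\sum_{i,j\le2}|\langle Nq_i,\Xi q_j\rangle|+\sigma^2\sum_{j\le2}\|\Xi q_j\|^2.$$

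The right side is below $1/p$ except with probability $e^{-c\sqrt p}$. Since $(1-2/p)^2+1/p<(1-1/p)^2$, this proves (6). ∎

## Appendix B: Proof of Theorem 2

### B.1 The Frobenius norm

Write $A=QG^{1/2}$, where $G=A^{\mathrm T}A$ and $Q$ is an independent uniform orthonormal frame. With $Y=Q^{\mathrm T}\Pi Q$ we have $T=I-\theta G^{-1/2}YG^{1/2}$, so

$$\|T\|_F^2=p-2\theta\operatorname{tr}Y+\theta^2\operatorname{tr}(G^{-1}YGY).$$

W.h.p. the condition number of $G$ is bounded, and hence $\|T\|\le C$. The Marchenko–Pastur law gives $p^{-2}\operatorname{tr}G\operatorname{tr}G^{-1}\to1/(1-\alpha)$. Condition on such a $G$.

Both traces in $\|T\|_F^2$ are $C\sqrt k$-Lipschitz functions of $Q$ in the Frobenius metric. A $1$-Lipschitz function of $Q$ has variance $O(1/n)$ (Meckes 2019, Chap. 5), so their variances are $O(\kappa)$.

The diagonal entries of the uniform projector $QQ^{\mathrm T}$ have second moment $\alpha^2+o(1)$. The off-diagonal entries have second moment $(\alpha(1-\alpha)+o(1))/n$. Thus

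$$\mathbb E\operatorname{tr}Y=p\kappa,\qquad\mathbb E\operatorname{tr}Y^2=p\kappa\big(\alpha+(1-\alpha)\kappa+o(1)\big).$$

By orthogonal invariance, $\mathbb EY_{ij}Y_{hl}=\eta_1\delta_{ij}\delta_{hl}+\eta_2(\delta_{ih}\delta_{jl}+\delta_{il}\delta_{jh})$. Taking both contractions gives $\eta_1=\kappa^2+o(\kappa)$ and $p\eta_2=\alpha\kappa(1-\kappa)+o(\kappa)$. Moreover,

$$\mathbb E\operatorname{tr}(G^{-1}YGY)=(\eta_1+\eta_2)p+\eta_2\operatorname{tr}G\operatorname{tr}G^{-1}.$$

Hence $\|T\|_F^2/p=\rho^2+o(\kappa)$ in probability. Since $\rho\ge1-\kappa$, it follows that

$$\rho_T:=\|T\|_F/\sqrt p=\rho+o(\kappa).\tag{17}$$

From now on we condition on a conjugacy class of $T$ satisfying (17) and $\|T\|\le C$ whenever we use Appendix A. Note that $\|T^{\mathrm T}T-I\|_F^2\le Ck$, because this matrix has rank at most $2k$.

### B.2 Upper bound for $r$

Fix $\delta\in(0,1)$ and let $|z|\le1/(\rho+\delta\kappa)$. This radius is at most $1/\delta$. The event $|z|\|Tq\|\ge1-2/p$ forces $\|Tq\|^2-\rho_T^2\ge c\kappa$. Write $q$ as a normalized Gaussian vector and apply (12) to $T^{\mathrm T}T-\rho_T^2I$. The event has probability at most $Ce^{-ck}$, which is smaller than every power of $1/n$.

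Apply Theorem 1 at all points of a $p^{-2}$-net of this disc. A zero of $\chi$ in the disc would give $s(I-zST)\le Cp^{-2}$ at a net point. Hence $r\le\rho+\delta\kappa$ w.h.p.

### B.3 Invertibility at a fixed point

Let $z=z(n)$ be deterministic and bounded. For each $n$ exclude the finitely many $z$ for which $\chi(z)$ vanishes identically in $A$. Put $M=I-zST$. We claim that w.h.p.

$$\|M^{-1}\|\le n^C.\tag{18}$$

Both $\det G$ and $\chi(z)\det G=\det(G-zA^{\mathrm T}DAS)$ have degree at most two in each entry of $A$, because each row of $A$ contributes a term of rank one. A standard normal variable lies within $n^{-3}$ of one of two given roots with probability $O(n^{-3})$. So w.h.p. all partial derivatives of $\ln\chi$ with respect to the entries of $A$ are $O(n^3)$.

Put $R=M^{-1}$. The substitution $A\mapsto A(I+tE)$ conjugates $T$ by $I+tE$. The derivative of $\ln\chi$ at $t=0$ is

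$$-z\operatorname{tr}\big(RS(TE-ET)\big)=-\operatorname{tr}\big((R-S^{-1}RS)E\big).$$

Therefore $\|R-S^{-1}RS\|\le n^C$. Let $f_j$ be the Fourier basis, with $Sf_j=\omega^jf_j$ and $\omega=e^{2\pi i/p}$. In this basis the off-diagonal entries of $R$ are at most $n^C$. From $MRf_j=f_j$ we then obtain $|R_{jj}|\,\|Mf_j\|\le n^C$.

To bound $\|Mf_j\|$ from below, take a real unit vector $q$ orthogonal to $f_j$. Then

$$q^{\mathrm T}GS^{-1}Mf_j=(Aq)^{\mathrm T}(\omega^{-j}I-zD)Af_j,$$

and the Gaussian vectors $Aq$ and $Af_j$ are independent. Since $1\le k<n$, both $\omega^{-j}-z$ and $\omega^{-j}-z(1-\theta)$ occur on the diagonal of the middle factor. One of them has modulus at least $\theta/2$. The displayed number thus has modulus at least $cn^{-4}$, except with probability $O(n^{-2})$. A union bound over $j$ proves (18).

### B.4 Lower bound for $r$

Suppose that, along a subsequence, $r\le\rho-\delta\kappa$ with probability bounded away from zero. Then $\rho\ge\max(\delta\kappa,1-\kappa)\ge c$. Put

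$$z(\zeta)=(1+\kappa\zeta)/\rho,\qquad h_n(\zeta)=k^{-1}\ln|\chi(z(\zeta))|.$$

On the event in question, $h_n$ is harmonic in a fixed disc $|\zeta|<\delta'<1$.

The maximum of $|\chi|^2$ on a disc centred at zero is at most $p+1$ times its mean on the boundary. So Lemma 1, (17) and $\ln n=o(k)$ give $\sup_{|\zeta|\le1}h_n\le C$ w.h.p. They also give $h_n(\zeta)\le o(1)$ for each fixed $\zeta\in(-1,0)$.

Take $\zeta$ from a countable dense subset of $(-\delta',\delta')$ that avoids all the values excluded in B.3. Apply Lemma 3 with $N=zT$ and $\epsilon=n^{-C-1}$, where $C$ is the constant in (18). Then w.h.p. $\Delta_\epsilon(M)\le e\chi^2$, and Markov's inequality gives

$$h_n(\zeta)\ge\frac1{2k}\ln\det(I+tE)-o(1),\qquad E=z^2T^{\mathrm T}T-I.$$

The choice $t=0$ shows that $h_n(\zeta)\to0$ in probability for $\zeta<0$.

For $\zeta>0$, (17) gives $\operatorname{tr}E\ge\alpha\zeta k$. Also $\|E\|_F^2\le Ck$, because $z^2=1+O(\kappa)$. For $t\le1/2$ we have $\ln\det(I+tE)\ge t\operatorname{tr}E-t^2\|E\|_F^2$. Taking $t$ to be a small multiple of $\zeta$ yields $h_n(\zeta)\ge c\zeta^2$ w.h.p.

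By a diagonal argument, select realizations for which $h_n$ is harmonic and all these estimates hold in the limit. By Harnack's compactness theorem, a subsequence converges locally uniformly to a harmonic function. This function vanishes on $(-\delta',0)$ and is positive on $(0,\delta')$, which contradicts its real analyticity. ∎

## Appendix C: Proof of Theorem 3

The factor $p^C$ in Theorem 1 is too large to give the sharp constant directly. We show that stability is a local property in frequency. This allows us to apply Theorem 1 to a much smaller model.

In the following constants $\alpha$ stands for $p/n$:

$$\mu=\theta\alpha,\qquad\beta^2=\frac{\theta^2\alpha^3}{1-\alpha},\qquad\tau^2=\mu^2+\beta^2,\qquad b=2\mu-\tau^2,\qquad\mu_0=1-\frac\mu2.$$

Then $b$ has the sign of $\alpha_*-\alpha$, and direct calculation gives

$$e^J=1+\frac{b^2}{4\beta^2}=\frac{\tau^2}4+\frac{\mu_0^2\tau^2}{\beta^2}.\tag{19}$$

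Put $\ell=\ln n$, $H=\ell^{3/2}$ and $L=\lfloor n^\gamma\rfloor$. The constant $\gamma\in(0,1/10)$ will be chosen small. Constants in exponents such as $L^C$ do not depend on $\gamma$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability below every power of $1/n$.

### C.1 Gaussian representation

Let the columns of the $p\times k$ matrix $V$ be the cued rows of $A$, and put $G_0=A^{\mathrm T}A-VV^{\mathrm T}$. Then $G_0$ is a Wishart matrix with $n-k$ degrees of freedom, independent of $V$, and

$$T=I-\theta G_0^{-1}V(I+V^{\mathrm T}G_0^{-1}V)^{-1}V^{\mathrm T}.$$

Put $R=(V^{\mathrm T}V)^{1/2}$, and let $P^\perp$ project onto the orthogonal complement of the range of $V$. Partition $G_0$ along that range and its complement.

By the partition theorem for Wishart matrices (Muirhead 1982, Theorem 3.2.10), the $k\times k$ Schur complement $\Gamma_1$ is Wishart with $n-p$ degrees of freedom. It is independent of $Y=-G_{22}^{-1}G_{21}$, whose columns are, given $G_{22}$, independent Gaussian vectors with covariance $G_{22}^{-1}$.

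Integrating out $G_{22}$ shows that $Y$ has density proportional to $\det(I+Y^{\mathrm T}Y)^{-n/2}$. The same density arises from a standard Gaussian matrix multiplied on the right by $\Gamma_2^{-1/2}$, where $\Gamma_2$ is a $k\times k$ Wishart matrix with $n-p+k$ degrees of freedom.

We may therefore take $V,Z,\Gamma_1,\Gamma_2$ independent, with $Z$ a $p\times k$ standard Gaussian matrix, and write

$$T=I-\tilde XV^{\mathrm T}/p,\qquad\tilde X=V\Xi_1+P^\perp Z\,\Xi_2,\tag{20}$$

where

$$\Xi_1=\theta pR^{-1}(\Gamma_1+R^2)^{-1}R,\qquad\Xi_2=\theta p\,\Gamma_2^{-1/2}(\Gamma_1+R^2)^{-1}R.$$

W.o.p. the matrices $\Xi_1-\mu I$, $\Xi_2-\beta I$ and $R^{-2}V^{\mathrm T}Z$ have norm $O(n^{-2/5})$. Hence

$$\tilde X=X+VE_1+ZE_2,\qquad X=\mu V+\beta Z,\qquad\|E_i\|=O(n^{-2/5}).\tag{21}$$

Choose $m\in\{10L,10L+1\}$ with the parity of $p$. The *small model* over $\mathbb F$ is $T'=I-XV^*/m$, where now $V$ and $Z$ are independent standard Gaussian matrices in $\mathbb F^{m\times k}$ and $X=\mu V+\beta Z$. Its law is invariant under conjugation.

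Let $\mathcal G$ be the invariant event that the Gram matrix of $(V,Z)/\sqrt m$ is within $m^{-1/3}$ of $I$. It holds w.o.p. We have

$$T'^*T'-I=\frac1m(V,X)\begin{pmatrix}X^*X/m&-I\\-I&0\end{pmatrix}(V,X)^*.$$

On $\mathcal G$, moving the last factor to the front gives a matrix within $o(1)$ of

$$\begin{pmatrix}\tau^2-\mu&-1\\ \mu\tau^2-\tau^2&-\mu\end{pmatrix}\otimes I_k.$$

The $2\times2$ factor has trace $-b$ and determinant $-\beta^2$. So on $\mathcal G$ we have $\|T'\|\le C$ and

$$\|T'\|_F^2=m-k(b+o(1)),\qquad\det\big(I+t(T'^*T'-I)\big)=\big(1-tb-t^2\beta^2+o(1)\big)^k.\tag{22}$$

We use the second formula only for $t\in[0,1]$ with $1-tb-t^2\beta^2\ge1$.

### C.2 Localization in frequency

The following applies to the network, of size $P=p$, and to the small model, of size $P=m$. For the network, $X$ is replaced by $\tilde X$ in (23), (24) and the definition of $F^\circ$.

Write $z=\exp(-(w+2\pi ij_0)/P)$, with $j_0$ an integer. For $-P/2<j\le P/2$ put

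$$q_j=P\big(e^{(w-2\pi ij)/P}-1\big),\qquad v_j=f_{j_0+j}^*V,\qquad x_j=f_{j_0+j}^*X.$$

In the Fourier basis,

$$I-zST=\frac{zS}P\big(\operatorname{diag}(q_j)+XV^*\big).\tag{23}$$

For $|z|<1$ let $\Lambda=(z/P)S(I-zS)^{-1}=\operatorname{diag}(1/q_j)$. Then

$$\det(I-zST)=(1-z^P)\det F,\qquad F=I+V^*\Lambda X.\tag{24}$$

We record three facts, each of which holds w.o.p.

**(a)** *In the network, $\|F-I\|\le1/2$ for all $|z|\le e^{-H/p}$.*

Indeed, in this disc $\|\Lambda\|\le1/H$, $\|\Lambda\|_F^2\le C/H$ and $|\operatorname{tr}\Lambda|\le2e^{-H}$. Apply (12), with $t=\ell^{5/4}$, to the bilinear forms of $V^*\Lambda V$ and $V^*\Lambda Z$. Take a union bound over $e^{O(k)}$ pairs of unit vectors and a polynomial net of $z$. Both matrices have norm $O(\ell^{-1/8})$, and (21) gives the claim.

**(b)** *Let $F^\circ=I+\sum_{j\ne0}v_j^*x_j/q_j$. Uniformly in $j_0$, $0\le\operatorname{Re}w\le H$ and $|\operatorname{Im}w|\le\pi$,*

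$$F^\circ=\mu_0I+\sum_{1\le|j|\le L}\frac{v_j^*x_j}{w-2\pi ij}+o(L^{-1/3}).\tag{25}$$

The corrections in (21) contribute at most $n^{-2/5}\ell^C$, since all rows have norm at most $\ell$ and $\sum_{j\ne0}|q_j|^{-1}=O(\ell)$. The coefficients of $v_j^*x_j$ on the two sides differ by $O(1/P)$ for $|j|\le L$, and by $O(1/|j|)$ otherwise. So the squares of these differences sum to $O(1/L)$. The differences themselves sum to $-1/2+O(H/L)$, because

$$\sum_j\frac1{q_j}=\frac1{e^w-1}=-\frac12+\lim_{K\to\infty}\sum_{|j|\le K}\frac1{w-2\pi ij}.$$

Since $\mathbb Ev_j^*x_j=\mu I$, applying (12) entry by entry on a net of $w$ proves (25).

**(c)** *The two matrices with rows $v_j$, respectively $x_j$, for $1\le|j|\le\ell^2$, have smallest singular value at least one.*

This holds because at least $\ell^2-2$ of the rows are independent complex Gaussian vectors, while $k=O(\ell)$.

### C.3 Proof of part (i)

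Here $b$ is positive and bounded away from zero. We first treat the small model. Put $g=V^*e_1$ and $g'=Z^*e_1$. On $\mathcal G$,

$$m(\|T'e_1\|^2-1)=-(b+o(1))\|g\|^2-2\beta\operatorname{Re}\langle g',g\rangle.$$

Take the exponential moment with parameter $\nu b/(4\beta^2)$, integrating first over $g'$ and then over $g$. By (19),

$$\mathbb P\big(\mathcal G,\ \|T'e_1\|\ge1-2/m\big)\le Ce^{-\nu k(J-o(1))/2}.$$

By (22), Theorem 1 applies to every conjugacy class arising on $\mathcal G$ and to all $|z|\le1$. Averaging over the classes and using a net of $z$, we obtain

$$\mathbb P\Big(\min_{|z|\le1}s(I-zST')\le\tfrac12m^{-5/4}\Big)\le L^Ce^{-\nu kJ/2}.\tag{26}$$

Now fix $j_0$ in the network. We couple it to a small model so that the Fourier rows of $V$ and $Z$ with $|j|\le L$ agree.

* If $j_0$ is farther than $L$ from $0$ and $p/2$, modulo $p$, these rows are independent complex Gaussian vectors. We use the complex small model.
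* For the other $O(L)$ values of $j_0$ we use the real small model, centred at the same offset from $0$ or $m/2$. The conjugation relations between the rows agree, since $m$ and $p$ have the same parity.

Suppose that $\chi$ has a zero with this $j_0$ and with $w$ in the range of (b). Take a null vector $u$ of (23) and put $y=V^*u$. Eliminating $u_j$ for $j\ne0$ gives

$$q_0u_0+\tilde x_0y=0,\qquad F^\circ y-v_0^*u_0=0.$$

The pair $(u_0,y)$ is nonzero, and we normalize it to length one. Insert it into the same two expressions for the small model, with the same $w$. By (b), (21) and $q_0=w+O(H^2/P)$, the residuals $r_1,r_2$ have norm at most $L^{-1/3}$.

In the small model define $u_j=-x_jy/q_j$ for $j\ne0$. Then $V^*u=y-r_2$, and (c) gives $\|u\|\ge c\ell^{-2}$. By (c) there is also a vector $u'$, supported on $1\le|j|\le\ell^2$, with $V^*u'=r_2$ and $\|u'\|\le L^{-1/3}$. Therefore

$$\big\|(\operatorname{diag}(q_j)+XV^*)(u+u')\big\|\le|r_1|+\|\operatorname{diag}(q_j)u'\|\le C\ell^2L^{-1/3}.$$

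By (23), the small model has $s(I-zST')\le C\ell^4m^{-4/3}$ at a point of the closed unit disc. So the event in (26) occurs.

By (a), it suffices to consider zeros of this form. Summing over $j_0$ gives

$$\mathbb P(r\ge1)\le pL^Ce^{-kJ}+L^Ce^{-kJ/2}+o(1).$$

Since $kJ\ge(1+\delta)\ell$ for some $\delta>0$, this tends to zero when $\gamma$ is small. ∎

### C.4 Part (ii): an almost singular frequency

Put $J_+=J$ if the limiting load is below $\alpha_*$, and $J_+=0$ otherwise. By assumption, $kJ_+\le(1-\delta)\ell$ for some $\delta>0$. Set

$$d=\gamma\ell,\qquad\epsilon=L^{-1/4},\qquad\sigma=\epsilon/\sqrt k.$$

With independent complex Gaussian rows of $V$ and $Z$, define

$$\hat F=\mu_0I+\sum_{|j|\le L}\frac{v_j^*x_j}{d-2\pi ij}.$$

We prove in three steps that

$$\mathbb P(s(\hat F)\le\epsilon)\ge L^{-C}e^{-kJ_+}.\tag{27}$$

*Step 1: the typical determinant.* Take the complex small model at $z=e^{-d/m}$ and put $M=I-zST'$. Given $V$, the columns of $F$ are independent Gaussian vectors. By (c), their covariance $\beta^2V^*\Lambda\Lambda^*V$ is at least $c\ell^{-4}I$. So w.h.p. each column is at distance at least $m^{-1/2}$ from the span of the others, and $\|F^{-1}\|\le m$. The identity

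$$M^{-1}=(I-\Lambda XF^{-1}V^*)(I-zS)^{-1}$$

then gives $\|M^{-1}\|\le m^4$. Together with (24), (25) and (11), this yields w.h.p.

$$\Delta_{m^{-5}}(M)\le e|\det M|^2\le e|\det F|^2\le e^2\Delta_\sigma(\hat F).$$

Apply Lemma 3 with $N=zT'$ and $t=\max(0,-b/(2\beta^2))$, which lies in $[0,1]$. We have $B_t\ge z^2(I+t(T'^*T'-I))$ and $z^{2m}=e^{-2d}\ge L^{-3}$. By (22), (19) and Markov's inequality, w.h.p.

$$\Delta_\sigma(\hat F)\ge\Delta_*:=L^{-C}e^{k(J-J_+)}.\tag{28}$$

*Step 2: one prescribed direction.* Let $\xi_j$ be the first entry of $x_j$, and let $\eta$ be the vector with entries $\eta_j=\xi_j/(d-2\pi ij)$. Given $\xi$, the vector $\hat Fe_1=\mu_0e_1+V^*\eta$ has independent complex Gaussian coordinates. The first has mean $\mu_0+\mu\tau^{-2}\xi^*\eta$ and variance $\beta^2\tau^{-2}\|\eta\|^2$. The others have mean zero and variance $\|\eta\|^2$.

Put $\lambda=1/2+2\mu_0^2/\beta^2$ and $h=d+k/\lambda$. Change the variance of $\xi_j$ from $\tau^2$ to $\tau^2t_j$, where

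$$t_j=\frac{d^2+4\pi^2j^2}{h^2+4\pi^2j^2}.$$

We use the identities

$$\sum_{j\in\mathbb Z}\frac1{h^2+4\pi^2j^2}=\frac{\coth(h/2)}{2h},\qquad\prod_{j\in\mathbb Z}t_j=\frac{\sinh^2(d/2)}{\sinh^2(h/2)}.$$

Under the new law, $\|\eta\|^2$ and $\xi^*\eta$ have variances $O(h^{-3})$ and $O(h^{-1})$. Since $h\to\infty$, with probability tending to one

$$\|\eta\|^2=\frac{\tau^2+o(1)}{2h},\qquad\xi^*\eta=\frac{\tau^2d}{2h}+o(1).\tag{29}$$

The logarithm of the likelihood ratio has variance $O(h)$ and mean

$$\sum_{|j|\le L}(t_j-1-\ln t_j)\le\frac{(h-d)^2}{2h}+o(1)\le\frac h2+o(1).$$

Under the original law, (29) therefore has probability at least $e^{-h/2-o(\ell)}$.

Given (29), the density of $\hat Fe_1$ on the ball of radius $\epsilon$ about zero is at least

$$\Big(\frac{2h}{\pi\tau^2}\Big)^k\exp\Big(-\frac{2h\mu_0^2}{\beta^2}-Cd-o(\ell)\Big).$$

The ball has volume $\pi^k\epsilon^{2k}/k!$. We have $h\ge k/\lambda$ and $\lambda h=k+\lambda d$, and (19) says that $\lambda\tau^2/2=e^J$. Stirling's formula now gives

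$$\mathbb P(\|\hat Fe_1\|\le\epsilon)\ge L^{-C}\epsilon^{2k}e^{-kJ}.\tag{30}$$

*Step 3: all directions.* The vector $\hat Fe_1$ is determined by the first columns of $V$ and $Z$, and by the components along $\eta$ of the other columns of $V$. Condition on these data. Replacing them by fresh Gaussian variables produces an unconditioned copy of $\hat F$, which differs from $\hat F$ by rank at most four.

W.h.p. this copy has norm at most $L$ and satisfies (28). By (10), after increasing the constant in $\Delta_*$, inequality (28) holds for $\hat F$ with conditional probability at least $1/2$. Thus

$$\mathbb P\big(\|\hat Fe_1\|\le\epsilon,\ \Delta_\sigma(\hat F)\ge\Delta_*\big)\ge\tfrac12\,\mathbb P(\|\hat Fe_1\|\le\epsilon).\tag{31}$$

The law of $\hat F$ is invariant under unitary conjugation. So on the left we may replace $e_1$ by an independent uniform unit vector. The cone $\{y:\|y\|\le1,\ \|\hat Fy\|\le\epsilon\|y\|\}$ is trivial unless $s(\hat F)\le\epsilon$. It lies in the ellipsoid $y^*(\hat F^*\hat F+\sigma^2I)y\le\epsilon^2+\sigma^2$, whose volume relative to the unit ball is at most $e\,\epsilon^{2k}/\Delta_\sigma(\hat F)$.

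The left side of (31) is therefore at most $e\,\epsilon^{2k}\Delta_*^{-1}\,\mathbb P(s(\hat F)\le\epsilon)$. Together with (30), this proves (27).

The network has at least $p/(5L)$ disjoint windows of $2L+1$ frequencies strictly between $0$ and $p/2$. Their matrices $\hat F$ are independent. For small $\gamma$, (27) and (b) show that w.h.p.

$$s(F)\le2L^{-1/4}\quad\text{at }w=d,\text{ for some }j_0.\tag{32}$$

### C.5 Part (ii): from an almost singular frequency to divergence

A small singular value does not by itself imply an unstable eigenvalue. We close this gap by resampling, with an argument related to Offord's estimate for Gaussian analytic functions (Sodin 2000).

Let $u$ be an independent uniform unit vector in $\mathbb R^k$. In (20), replace the Gaussian vector $g=Zu$ by an independent copy $g'$, and keep everything else. This gives a second network, with matrix $F'$. The two networks are conditionally independent and identically distributed. Hence the probability that both have spectral radius at most one is at least $\mathbb P(r\le1)^2$. We show that it tends to zero.

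Since $g$ enters $F$ through a term of rank one, $\det F$ is affine in $g$. Let $\varsigma(z)^2$ be the mean of $|\det F|^2$ over $g$. Any complex affine function $f$ of a real Gaussian vector with $\mathbb E|f|^2=1$ satisfies

$$\mathbb E\exp(|f|^2/4)\le C,\qquad\mathbb E\ln^-|f|\le C.\tag{33}$$

The first bound holds because $|f|^2\le1+g_1^2+g_2^2$ for two independent standard normal variables. The second holds because $\operatorname{Re}f$ or $\operatorname{Im}f$ is a Gaussian variable with second moment at least $1/2$.

Choose $j_0$ as in (32), without reference to $u$ or $g'$. At $w=d$, the norm of the gradient in $g$ gives

$$\frac{\varsigma}{|\det F|}\ge\big\|u^{\mathrm T}\Xi_2F^{-1}V^{\mathrm T}\Lambda P^\perp\big\|.$$

W.h.p. $\|u^{\mathrm T}\Xi_2F^{-1}\|\ge c\|F^{-1}\|/\ell$. For every row vector $y$, fact (c) gives $\|yV^{\mathrm T}\Lambda\|\ge c\ell^{-2}\|y\|$. The projector $P^\perp$ removes a part of norm at most $\|y\|\,\|V^{\mathrm T}\Lambda V\|\,\|R^{-1}\|\le\ell^Cp^{-1/2}\|y\|$. So w.h.p. $\varsigma/|\det F|\ge L^{1/5}$.

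Put $\Phi(w)=\ln|\det F'/\det F|$. Applying the second bound in (33) to $g'$, we obtain w.h.p.

$$\Phi(d)\ge\tfrac16\ln L.\tag{34}$$

At $w=H$, the matrices $F$ and $F'$ are within $1/2$ of $I$ and differ by rank one. Hence $\Phi(H)\le\ln3$.

Let $\langle\cdot\rangle$ denote the mean over the circle $|w-H|=H-d/2$. The first bound in (33), Markov's inequality and a union bound give $\langle\exp(|\det F|^2/(4\varsigma^2))\rangle\le n^2$ w.h.p., for all $j_0$ at once. By Jensen's inequality, $\langle\ln^+(|\det F|/\varsigma)\rangle\le C\ln\ell$. For the chosen $j_0$, the second bound gives $\langle\ln^-(|\det F'|/\varsigma)\rangle\le\ln\ell$ w.h.p. Thus $\langle\Phi^-\rangle\le C\ln\ell$.

If both networks have spectral radius at most one, then $\Phi$ is harmonic on $\operatorname{Re}w>0$ by (24). The Poisson kernel of our circle at the point $d$ is at most $4H/d$. Therefore

$$\Phi(d)\le\frac{4H}d\langle\Phi^+\rangle=\frac{4H}d\big(\Phi(H)+\langle\Phi^-\rangle\big)=O(\sqrt\ell\,\ln\ell).$$

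This contradicts (34) for large $n$. Hence $\mathbb P(r\le1)\to0$. ∎

## Appendix D: Proof of Theorem 4

Every subsequence has a further subsequence on which $k/\ln n$ is bounded or tends to infinity. It suffices to prove the assertions in these two cases. The first is covered by Theorem 3.

In the second case we use Theorem 2. The bracket in (8) is affine in $\kappa$. It equals $(2+\theta)(\alpha-\alpha_*)$ at $\kappa=0$ and $-(2-\theta)(1-\alpha)$ at $\kappa=1$.

For $\alpha<\alpha_*$ it is negative on all of $[0,1]$. Then $\rho\le1-c\kappa$, and $r<1$ w.h.p.

For $\alpha>\alpha_*$ it changes sign exactly at $\kappa_*$. If $\liminf\kappa>\kappa_*$, then $\rho\le1-c\kappa$, and $r<1$ w.h.p. If $\limsup\kappa<\kappa_*$, then $\rho\ge1+c\kappa$, and $r>1$ w.h.p. ∎
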